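# Smooth Krotov Functions for Nonconvex Lagrange Problems with Higher Order Lipschitz Differential Inclusions and Endpoint Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmudov proved that an Euler–Lagrange inclusion with endpoint conditions is sufficient for optimality in a convex Lagrange problem with an $m$th-order differential inclusion. His conditions produce a Krotov function that is affine in the state. We drop convexity, admit nonlinear Krotov functions, and prove converse theorems in the class $C^1$. For these we assume continuous data that are locally Lipschitz in the state, nonempty compact velocity sets of linear growth, a compact initial set and a closed terminal set. A $C^1$ Krotov function then exists if and only if a first order stability inequality holds. For almost every translation of the data in a smooth random family, calmness alone makes optimality equivalent to the existence of such a function. If the velocity sets are convex and the data are also locally Lipschitz in time, every feasible problem has arbitrarily small translates for which the equivalence holds with a Hölder continuous gradient, and no calmness or normality is assumed. For a fixed problem with convex velocity sets, it suffices that the minimizer be unique and that its multiplier be normal and unique up to scaling. Examples show that the converses cannot hold for all problems.

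*2020 Mathematics Subject Classification.* 49K21; 34A60; 49L99.

*Keywords.* Higher order inclusion, nonconvex, Euler–Lagrange, Hamiltonian, Krotov function, dual attainment.

## 1. Introduction

Consider the minimization of an integral functional over the solutions of $x^{(m)}\in F(x,x',\dots,x^{(m-1)},t)$ with constraints at both endpoints. When all the data are convex, an adjoint arc can prove global optimality. This paper asks what replaces the adjoint arc in the absence of convexity, and when the replacement exists.

In [12, Theorem 3.1], Mahmudov assumes that the graph of $F$, the integrand and the endpoint sets are convex, and shows that a higher order Euler–Lagrange inclusion with endpoint conditions implies optimality. Functional constraints and duality are treated in [13], [14]. For first order convex problems, the existence of adjoint arcs under qualification conditions goes back to Rockafellar [15].

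The conditions of [12] yield a solution of a Hamilton–Jacobi inequality that is affine in the state. The use of nonlinear solutions as tests of optimality is the classical method of Carathéodory and Krotov [11]. Quadratic ones underlie the sufficient conditions of Zeidan [20]. The difficulty is to prove that such a function exists at a minimizer.

Clarke and Vinter [6] and Vinter [17] obtain *Lipschitz* Krotov functions under conditions of normality or calmness type. For convex velocity sets, Vinter [18] characterizes optimality by a *sequence* of smooth subsolutions; see also [5], [7]. The supremum in this duality need not be attained [10], so it does not give a single smooth function.

Exact subsolutions of class $C^1$ and $C^{1,1}$ were constructed by Fathi and Siconolfi [9] and by Bernard [2] for smooth, superlinear, strictly convex Hamiltonians. The Hamiltonian of a Lipschitz differential inclusion generally has none of these properties.

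We determine exactly when a single $C^1$ Krotov function exists for a Lipschitz inclusion with endpoint constraints. We then show that it exists for large classes of problems, although the data are neither differentiable nor convex. To our knowledge these converses are new also for $m=1$. We borrow from [9] the idea of making a subsolution strict before smoothing it. Paths with jumps of small total length are familiar from chain recurrence [8], and the relation between adjoint arcs and additive perturbations of the dynamics appears in [4].

Section 2 states the problem, the hypotheses and the known results that we use.

Section 3 begins with the sufficient conditions, which need no convexity and contain those of [12]. The main results are the existence criterion (Theorem 3.2) and the converses for almost all and for densely many translates of a problem (Theorem 3.5). Theorem 3.6 gives a test for an individual problem.

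Section 4 treats linear inclusions and variational problems with nonconvex integrands, and gives examples that mark the limits of the results.

## 2. Notation and preliminaries

Put $N=mn$ and write $z=(z_0,\dots,z_{m-1})\in\mathbb R^N$, $z_j\in\mathbb R^n$. For $x\in W^{m,1}([0,1];\mathbb R^n)$ let $z_x=(x,x',\dots,x^{(m-1)})$. The problem is

$$
(P_H)\qquad
\begin{aligned}
&\text{minimize } J[x]=\int_0^1L(z_x(t),t)\,dt,\\
&x^{(m)}(t)\in F(z_x(t),t)\ \text{ a.e.},\qquad z_x(0)\in M,\quad z_x(1)\in Q .
\end{aligned}
$$

In [12], $M$ and $Q$ are products of sets $M_k,Q_k\subset\mathbb R^n$; we do not need this. Throughout, $\tilde x$ is a feasible trajectory of finite cost $\tilde J$, and $\tilde z=z_{\tilde x}$. Set

$$
G(z,t)=\{(z_1,\dots,z_{m-1},v):v\in F(z,t)\},\qquad H(z,p,t)=\sup_{g\in G(z,t)}\langle p,g\rangle .
$$

The following hypotheses are used only for necessity.

**(H)** $F$ has nonempty compact values. $F$ and $L$ are continuous, and locally Lipschitz in $z$ uniformly in $t$ (for $F$, in the Hausdorff metric). There is $c_0$ with $|g|\le c_0(1+|z|)$ for $g\in G(z,t)$. The set $M$ is compact, $Q$ is closed, and both are nonempty.

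**(H′)** In addition to (H), $F$ and $L$ are locally Lipschitz in $(z,t)$.

For $e\in L^1([0,1];\mathbb R^N)$, an *$e$-arc* is an absolutely continuous $z$ with

$$z'(t)\in G(z(t),t)+e(t)\ \text{ a.e.},\qquad z(0)\in M .$$

It is *admissible* if $z(1)\in Q$, and its cost is $I(z)=\int_0^1L(z(t),t)\,dt$. The admissible $0$-arcs are the arcs $z_x$ with $x$ feasible. Under (H), Gronwall's inequality bounds all $e$-arcs in terms of $\|e\|_1$, $c_0$ and $M$. A feasible problem is *calm* if, for some $K$,

$$I(z)+K\operatorname{dist}(z(1),Q)\ge\inf(P_H)\quad\text{for all $0$-arcs }z .$$

This is automatic if $Q=\mathbb R^N$.

Smooth perturbations $e$ amount to translations of the data. Given $e=(e_0,\dots,e_{m-1})$ of class $C^m$ and $a\in\mathbb R^N$, put $w_0=0$, $w_{j+1}=w_j'-e_j$ and $w=(w_0,\dots,w_{m-1})$. Let $(P_{e,a})$ be the $m$th-order problem with data

$$L(z+w(t),t),\qquad F(z+w(t),t)-w_m(t),\qquad M-w(0),\qquad Q+a-w(1).$$

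It inherits (H) or (H′), and $(P_{0,0})=(P_H)$. Its admissible $f$-arcs are exactly the arcs $z-w$, where $z$ is an $(e+f)$-arc of $(P_H)$ ending in $Q+a$. The costs agree.

To give a meaning to "almost every $e$", fix any sequence $b_i\in C^\infty([0,1];\mathbb R^N)$ whose span is dense in $L^1$ and for which $\sum_i\|b_i\|_{C^k}<\infty$ for every $k$. We take $e=\sum_i\tau_ib_i$, with the $\tau_i$ independent and uniform on $[-1,1]$.

We write $\nabla$ for the gradient in $z$ and $D$ for the gradient in $(z,t)$. The symbol $\partial$ denotes Clarke's generalized gradient in all variables except $t$, and $N_M$ is the limiting normal cone. The class $C^{1,\alpha}$ consists of the $C^1$ functions whose gradient $D$ is locally $\alpha$-Hölder. We use four known results; for the first three see [3, Chapter 3] and [19, Chapters 2 and 7].

**(T1)** *Filippov's theorem.* Let $\Gamma(y,t)$ have nonempty compact values and be measurable in $t$ and $k$-Lipschitz in $y$. For each absolutely continuous $y$ with integrable defect, $z'\in\Gamma(z,t)$ has a solution with

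$$|z(t)-y(t)|\le \exp(k(t-t_0))\int_{t_0}^t\operatorname{dist}(y'(s),\Gamma(y(s),s))\,ds,\qquad t\ge t_0 .$$

**(T2)** *Closure.* Let $\Gamma(\cdot,t)$ be upper semicontinuous with compact convex values. If $y_k\to y$ uniformly, $v_k\to v$ weakly in $L^1$ and $v_k(t)\in\Gamma(y_k(t),t)$ a.e., then $v(t)\in\Gamma(y(t),t)$ a.e.

**(T3)** *Hamiltonian inclusion.* Let $\Gamma$ be continuous, locally Lipschitz in $y$ uniformly in $t$, with nonempty compact convex values and support function $H_\Gamma$. Let $y$ minimize $\langle c,y(1)\rangle$ over the solutions of $y'\in\Gamma(y,t)$ joining closed sets $C_0$ and $C_1$. Then there are $\lambda\ge0$ and an absolutely continuous $\pi$, not both zero, such that

$$(-\pi',y')\in\partial H_\Gamma(y,\pi,t)\ \text{a.e.},\quad \pi(0)\in N_{C_0}(y(0)),\quad-\pi(1)\in\lambda c+N_{C_1}(y(1)).$$

**(T4)** *Regularized distance* [16, Chapter VI]. On the complement of a nonempty closed set $A$ in Euclidean space there is a smooth function $\Delta$, comparable to $\operatorname{dist}(\cdot,A)$, whose derivatives of order $k$ are bounded by $C_k\operatorname{dist}(\cdot,A)^{1-k}$.

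## 3. Necessary and sufficient conditions of optimality for $(P_H)$

Let $\varphi:\mathbb R^N\times[0,1]\to\mathbb R$ be the sum of a $C^1$ function and a function affine in $z$ with absolutely continuous coefficients. We call $\varphi$ a *Krotov function* for $\tilde x$ if it satisfies the Hamiltonian inequality

$$\text{(i)}\qquad \varphi_t(z,t)+H(z,\nabla\varphi(z,t),t)\le L(z,t)\quad\text{for a.e. $t$ and all $z$},$$

and the endpoint conditions

$$\text{(ii)}\qquad \varphi(\cdot,0)\le0\ \text{ on }M,\qquad\varphi(\cdot,1)\ge\tilde J\ \text{ on }Q .$$

The first assertion below is Krotov's principle [11].

**Theorem 3.1.** *If $\tilde x$ has a Krotov function, then it is optimal. Under the hypotheses of [12, Theorem 3.1], $\tilde x$ has a Krotov function that is affine in $z$.*

*Proof.* For feasible $x$, condition (i) gives $\frac d{dt}\varphi(z_x(t),t)\le L(z_x(t),t)$ a.e. Integration and (ii) give $\tilde J\le J[x]$.

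Let $x^*,\eta_k^*$ be the adjoint functions of [12], with $\eta_0^*=0$. Put $p_{-1}=0$ and

$$p_{m-1-k}=(-1)^kx^{*(k)}-\eta_k^*,\qquad k=0,\dots,m-1 .$$

The left side of the Euler–Lagrange inclusion of [12] is the vector with components $-p_j'-p_{j-1}$, $j=0,\dots,m-1$. By the definitions of the locally adjoint mapping and of the subdifferential, that inclusion implies

$$\langle p',z-\tilde z\rangle+\langle p,g-\tilde z'\rangle\le L(z,t)-L(\tilde z,t)\quad\text{for all $z$ and all }g\in G(z,t).\tag{1}$$

This is (i) for

$$\varphi(z,t)=\langle p(t),z-\tilde z(t)\rangle+\int_0^tL(\tilde z(s),s)\,ds .$$

The endpoint conditions, with the signs used in [12, (12)], say that $\langle p(0),z-\tilde z(0)\rangle\le0$ on $M$ and $\langle p(1),z-\tilde z(1)\rangle\ge0$ on $Q$. This is (ii). □

We turn to necessity. Let $P:\mathbb R^N\times[0,1]\to\mathbb R^N$, and let $\omega$ be nondecreasing with $\omega(0)=0$. Consider the *stability inequality*

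$$I(z)+\int_0^1\langle P(z(t),t),e(t)\rangle\,dt\ \ge\ \tilde J-\omega(\|e\|_1),\tag{2}$$

required for all bounded measurable $e$ with $\|e\|_1$ sufficiently small and all admissible $e$-arcs $z$. The field $P$ is not assumed to be a gradient.

**Theorem 3.2.** *Assume (H).*

*(a) The trajectory $\tilde x$ has a $C^1$ Krotov function if and only if (2) holds with a continuous $P$ and $\omega(s)=o(s)$.*

*(b) Assume (H′) and let $0<\beta\le1$. If (2) holds with a locally $\beta$-Hölder $P$ and $\omega(s)=O(s^{1+\beta})$, then $\tilde x$ has a Krotov function of class $C^{1,\beta/2}$. Conversely, a Krotov function of class $C^{1,\beta}$ yields (2) with such $P$ and $\omega$.*

*In both cases the function constructed from $P$ satisfies $\nabla\varphi=P$ along every optimal trajectory.*

The proof needs some preparation. Suppose that (2) holds with $P$ continuous. Let $R_0$ be the Gronwall bound for $e$-arcs with $\|e\|_1\le1$. Choose $R$ with

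$$\exp(-3c_0-1)(1+R^2)\ge R_0^2+2 .\tag{3}$$

Until the last step of the proof, we replace $G,L,P$ by their compositions with the projection of $\mathbb R^{N+1}$ onto $\{|z|\le R\}\times[0,1]$. They become bounded and uniformly continuous functions of $\xi=(z,t)\in\mathbb R^{N+1}$, and (2) is unaffected. Define

$$\Pi(\xi)=\big(P(\xi),\,L(\xi)-H(z,P(\xi),t)\big),$$

and let $\nu$ be the modulus of continuity of $\Pi$. Then

$$\langle\Pi(\xi),(g,1)\rangle\le L(\xi)\quad\text{for all }g\in G(\xi),\ \text{ with equality for some }g .\tag{4}$$

A *leg* is the graph of a solution of $z'\in G(z,t)$ over a compact interval, traversed forward in time. A *link* is any Lipschitz path in $\mathbb R^{N+1}$; it may go backward in time. A *chain* $\gamma$ is a continuous path divided into finitely many legs and links. Let $d(\gamma)$ be the total length of its links, and put

$$c(\gamma)=\int_{\rm legs}L\,dt+\int_{\rm links}\langle\Pi,d\xi\rangle .$$

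A chain is *complete* if it runs from $M\times\{0\}$ to $Q\times\{1\}$. The legs of a complete chain have total duration at most $1+d(\gamma)$.

**Lemma 3.3.** *There is $C$ such that every complete chain with sufficiently small $d=d(\gamma)$ satisfies*

$$c(\gamma)\ge\tilde J-\omega(Cd)-Cd\,\nu(Cd).$$

*Proof.* For $d=0$ this is (2) with $e=0$. Let $d>0$. From each leg keep only the part whose times lie in $(0,1)$ and exceed the final times of all preceding legs. The times visited by links have measure at most $d$. Any other time in $(0,1)$ is kept on the first leg that visits it, by continuity of the path. So the kept parts have total duration at least $1-d$, and the remaining parts have total duration at most $2d$.

Regard the remaining parts as links. Do the same with short pieces at both ends of each kept part, of total duration at most $d$, and merge adjacent links. By (4), the cost $c$ does not increase. The links now have total length $d'\le Cd$, and each ends strictly later than it starts. Replace each link by the segment with the same ends. Comparing $\Pi$ with its value at the start of each link, we see that $c$ changes by at most $2d'\nu(d')$.

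The new path is the graph of a Lipschitz arc $z$ on $[0,1]$ from $M$ to $Q$. On the legs put $e=0$. On the segments choose a measurable $g(t)$ giving equality in (4), and put $e=z'-g$. There $\langle\Pi,(z',1)\rangle=L+\langle P,e\rangle$. Thus the cost of the new path is the left side of (2). Since $e$ is bounded and $\|e\|_1\le Cd$, the lemma follows. □

*Proof of Theorem 3.2.* If $\varphi$ is a $C^1$ Krotov function, then $\frac d{dt}\varphi\le L+\langle\nabla\varphi,e\rangle$ along every $e$-arc. Hence (2) holds with $P=\nabla\varphi$ and $\omega=0$. It remains to construct $\varphi$ from (2).

*Step 1. The excess function.* Complete chains satisfy $c(\gamma)\ge-C(1+d(\gamma))$. With Lemma 3.3, this shows that $(\tilde J-c(\gamma))_+/d(\gamma)$ is bounded and tends to zero uniformly as $d(\gamma)\to0$. Choose a bounded, continuous, concave, nondecreasing $\vartheta$ on $[0,\infty)$, with $\vartheta(0)=0$ and $\vartheta(1)\ge2$, such that $\vartheta(d(\gamma))$ is at least twice this ratio. In case (b) we have $\nu(s)\le Cs^\beta$, and we take $\vartheta(s)=C\min(s,1)^\beta$.

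The function $\theta(s)=\int_0^s\vartheta$ is convex and strictly increasing. It satisfies $\theta(s)\ge s\vartheta(s)/2$ and

$$\theta(\lambda s)\le\lambda^2\theta(s)\quad(\lambda\ge1),\qquad\theta(s)\ge s\quad(s\ge1).\tag{5}$$

Therefore every complete chain satisfies

$$E(\gamma):=c(\gamma)+2\theta(d(\gamma))-\tilde J\ \ge\ \theta(d(\gamma)).\tag{6}$$

Define $r(\xi)\ge0$ and $\sigma(\xi)$ by

$$\theta(r(\xi))=\inf\{E(\gamma):\gamma\text{ complete and passing through }\xi\},\qquad\sigma=\tfrac18\min\{\theta(r),1\}.$$

Both vanish on the graph of every optimal arc.

The function $r$ is $4$-Lipschitz. Indeed, let $\gamma$ pass through $\xi$ and write $E(\gamma)=\theta(s)$, so that $d(\gamma)\le s$. Insert a link from $\xi$ to $\xi'$ and back along the same segment, and put $\delta=|\xi'-\xi|$. The cost $c$ is unchanged. By convexity, the new value of $E$ is at most

$$\theta(s)+2[\theta(s+2\delta)-\theta(s)]\le\theta(s+4\delta).$$

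*Step 2. A strict Lipschitz subsolution.* For a chain starting on $M\times\{0\}$, set

$$S(\gamma)=c(\gamma)+2\theta(d(\gamma))-\sigma(\text{start})-\int_{\rm legs}\sigma\,dt .$$

If the chain is complete, then

$$\sigma(\text{start})+\sigma(\text{end})+\int_{\rm legs}\sigma\,dt\le\frac{3+d(\gamma)}8\min\{E(\gamma),1\}\le\frac{E(\gamma)}2 .$$

For $d(\gamma)\ge1$, the last inequality uses (5) and (6). Consequently

$$S(\gamma)\ge\tilde J+\sigma(\text{end})+\tfrac12\theta(d(\gamma)).\tag{7}$$

Let $u(\xi)$ be the infimum of $S$ over chains from $M\times\{0\}$ to $\xi$. Constant chains and (7) give

$$u\le-\sigma\ \text{ on }M\times\{0\},\qquad u\ge\tilde J+\sigma\ \text{ on }Q\times\{1\}.\tag{8}$$

Appending a segment as a link gives $u(\xi')\le u(\xi)+(\|\Pi\|_\infty+2\|\vartheta\|_\infty)|\xi'-\xi|$. Hence $u$ is finite and Lipschitz.

Along a leg, $u$ increases by at most $\int(L-\sigma)\,dt$. For each $g\in G(\xi)$, (T1) applied to a straight line gives a leg leaving $\xi$ with initial velocity $(g,1)$. Thus, wherever $u$ is differentiable,

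$$\langle Du(\xi),(g,1)\rangle\le L(\xi)-\sigma(\xi)\qquad\text{for all }g\in G(\xi).\tag{9}$$

*Step 3. The gradient estimate.* We claim that, wherever $u$ is differentiable,

$$|Du(\xi)-\Pi(\xi)|\le2\vartheta(10r(\xi)).\tag{10}$$

Fix $\tau>0$ and define $s$ by $\theta(s)=\theta(r(\xi))+2\tau$. Take a complete chain $\gamma^0$ through $\xi$ with $E(\gamma^0)\le\theta(s)-\tau$, and split it at $\xi$ into $\gamma^-$ and $\gamma^+$. By (6), $d^+:=d(\gamma^+)\le s$.

Take also a chain $\gamma$ ending at $\xi$ with $S(\gamma)\le u(\xi)+\tau$, and put $d=d(\gamma)$. Then

$$S(\gamma)\le S(\gamma^-)+\tau\le c(\gamma^-)+2\theta(d(\gamma^0))+\tau .$$

Applying (7) to $\gamma$ followed by $\gamma^+$, we get

$$
\begin{aligned}
\tilde J+\tfrac12\theta(d+d^+)&\le S(\gamma)+c(\gamma^+)+2\theta(d+d^+)-2\theta(d)\\
&\le\tilde J+\theta(s)+2\theta(d+d^+)-2\theta(d).
\end{aligned}
$$

Hence $4\theta(d)\le2\theta(s)+3\theta(d+s)$. If $d>10s$, convexity and (5) bound the right side by $(0.2+3.63)\theta(d)$, which is impossible. So $d\le10s$.

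Now append to $\gamma$ a segment $[\xi,\xi']$ of length $\delta$, and let $\tau\to0$. This gives

$$u(\xi')-u(\xi)\le\int_{[\xi,\xi']}\langle\Pi,d\xi\rangle+2\delta\,\vartheta(10r(\xi)+\delta),$$

and (10) follows.

*Step 4. Smoothing.* Let $U=\{r>0\}$ and $r_1=\min(r,1)$. Let $\kappa$ be a smooth even probability density supported in the unit ball. Let $h$ be smooth and positive on $U$, with $h\le r_1/8$ and $|Dh|\le1$. Define

$$\varphi(\xi)=\int u(\xi+h(\xi)y)\,\kappa(y)\,dy\ \text{ on }U,\qquad\varphi=u\ \text{ off }U .$$

For $\xi\in U$, on the ball with centre $\xi$ and radius $h(\xi)$ we have $r(\xi)/2\le r\le3r(\xi)/2$. Therefore $\sigma\ge\sigma(\xi)/4$ on this ball, and a.e. on it

$$|Du-\Pi(\xi)|\le b(\xi):=2\vartheta(15r(\xi))+\nu(h(\xi)).$$

The function $\varphi$ is smooth on $U$. Since $\int y\kappa\,dy=0$,

$$D\varphi(\xi)=\int Du(\xi+hy)\,\kappa\,dy+Dh(\xi)\int\langle Du(\xi+hy)-\Pi(\xi),y\rangle\,\kappa\,dy .$$

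It follows that on $U$

$$|\varphi-u|\le bh,\qquad|D\varphi-\Pi|\le2b .\tag{11}$$

Let $\nu_0$ be a common modulus of continuity of $G$ and $L$. By (9), for $g\in G(\xi)$,

$$\langle D\varphi(\xi),(g,1)\rangle\le L(\xi)-\tfrac14\sigma(\xi)+C_1\big(\nu_0(h)+b|Dh|\big),$$

where $C_1\ge1$ does not depend on $h$. We choose $h$ so that

$$C_1\big(\nu_0(h)+b|Dh|+bh\big)\le\sigma/4\quad\text{on }U.\tag{12}$$

As $b$ is bounded, one can take $h=\sum\varepsilon_i\chi_i$, where $(\chi_i)$ is a locally finite smooth partition of unity with compact supports in $U$ and the $\varepsilon_i>0$ are small enough.

Let $r(\xi_0)=0$. By (10), $Du$ has essential limit $\Pi(\xi_0)$ at $\xi_0$, so the Lipschitz function $u$ is differentiable there with this gradient. As $\xi\to\xi_0$ in $U$, we have $b(\xi)\to0$ and $h(\xi)\le|\xi-\xi_0|/2$. By (11), $\varphi$ is differentiable at $\xi_0$ with $D\varphi(\xi_0)=\Pi(\xi_0)$, and $D\varphi$ is continuous at $\xi_0$.

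Thus $\varphi\in C^1$, and $\nabla\varphi=P$ along optimal arcs. Condition (i) for the modified data holds on $U$ by (12) and off $U$ by (4). Condition (ii) follows from (8), (11) and (12).

*Step 5. The Hölder estimate.* In case (b) we choose $h$ differently. Apply (T4) to the epigraph of $r_1$. The distance from $(\xi,0)$ to this epigraph is comparable to $r_1(\xi)$. Hence $h(\xi)=\varepsilon\Delta(\xi,0)^2$ is comparable to $\varepsilon r_1^2$, and

$$|Dh|\le C\varepsilon r_1,\qquad|D^2h|\le C\varepsilon .$$

Here $\nu_0(h)\le Ch$, $b\le Cr_1^\beta$ and $\sigma\ge r_1^{1+\beta}/8$. So all requirements of Step 4, including (12), hold for a small fixed $\varepsilon$.

The averaging in Step 4 preserves affine functions. Fix $\xi\in U$ and subtract from $u$ the affine function with value $u(\xi)$ at $\xi$ and gradient $\Pi(\xi)$. The difference is at most $bh$ in absolute value on the averaging ball. The second derivatives in $\xi$ of the kernel $h(\xi)^{-N-1}\kappa((\,\cdot\,-\xi)/h(\xi))$ have $L^1$ norm at most $Ch^{-2}$. Therefore

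$$|D^2\varphi|\le Cb/h\le Cr_1^{\beta-2}\quad\text{on }U.$$

Let $\delta=|\xi-\xi'|\le1$ and $r_1(\xi)\ge r_1(\xi')$. If $\delta\ge r_1(\xi)^2/8$, then (11) gives

$$|D\varphi(\xi)-D\varphi(\xi')|\le C(r_1(\xi)^\beta+\delta^\beta)\le C\delta^{\beta/2}.$$

Otherwise $r_1\ge r_1(\xi)/2$ on $[\xi,\xi']$, and the same difference is at most $Cr_1(\xi)^{\beta-2}\delta\le C\delta^{\beta/2}$.

*Step 6. Return to the original data.* For the original data, $\varphi$ satisfies (ii), and it satisfies (i) when $|z|\le R$. On $\mathbb R^N\times[0,1]$ put

$$\psi(z,t)=\exp(-(3c_0+1)t)\,(1+|z|^2).$$

The growth condition gives $\psi_t+H(z,\nabla\psi,t)\le-\psi$. The continuous function $X=(\varphi_t+H(z,\nabla\varphi,t)-L)_+$ vanishes where $\psi\le R_0^2+2$, by (3). Since $\psi$ has compact sublevel sets, there is a smooth nondecreasing $\Theta$, zero on $(-\infty,R_0^2+1]$, with $\Theta'(\psi)\ge X$.

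As $H$ is sublinear in $p$, the function $\varphi+\Theta(\psi)$ satisfies (i) everywhere. The added term is nonnegative and vanishes with its gradient for $|z|\le R_0$. So (ii) and the gradient along optimal arcs are preserved. □

Next we show that (2) holds for many translates of any given problem. The reason is that penalized values are Lipschitz for a norm much weaker than that of $L^1$, namely

$$\|f\|_*=\Big|\int_0^1f\Big|+\int_0^1\Big|\int_0^tf\Big|\,dt .$$

**Lemma 3.4.** *Assume (H), and let $\chi:\mathbb R^N\to\mathbb R$ be locally Lipschitz. Then*

$$W(e)=\inf\{I(z)+\chi(z(1)):z\text{ is an $e$-arc}\}$$

*is finite, and Lipschitz for $\|\cdot\|_*$ on bounded subsets of $L^1$. Moreover, each $\|\cdot\|_*$-bounded linear functional on a subspace of $L^1$ has a $\|\cdot\|_*$-bounded extension $\Lambda(f)=-\int_0^1\langle p,f\rangle\,dt$ with $p$ Lipschitz.*

*Proof.* All arcs below stay in a fixed ball, so we may treat $G$, $L$ and $\chi$ as Lipschitz in $z$. By (T1), $e$-arcs exist, so $W$ is finite. Given an $e$-arc $z$, put $y(t)=z(t)+\int_0^tf$. Then

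$$\operatorname{dist}\big(y',G(y,t)+e+f\big)\le C\Big|\int_0^tf\Big| .$$

By (T1) there is an $(e+f)$-arc $\hat z$ with $\|\hat z-y\|_\infty\le C\|f\|_*$. Hence $\|\hat z-z\|_1+|\hat z(1)-z(1)|\le C\|f\|_*$, which proves the first assertion.

For the second, the Hahn–Banach theorem in $\mathbb R^N\times L^1$ represents the functional as $\langle l_0,\int_0^1f\rangle+\int_0^1\langle l(t),\int_0^tf\rangle\,dt$ with $l\in L^\infty$. Take $p(t)=-l_0-\int_t^1l$. □

**Theorem 3.5.** *(a) Assume (H). For almost every $e$ the following holds. If $(P_{e,0})$ is calm, in particular if $Q=\mathbb R^N$, then a feasible trajectory of $(P_{e,0})$ is optimal if and only if it has a $C^1$ Krotov function.*

*(b) Assume (H′), that $F$ has convex values, and that $(P_H)$ is feasible. Let $s\ge m+1$ be an integer and $\varepsilon>0$. There are $e$ and $a$ with $\|e\|_{W^{s,2}}+|a|<\varepsilon$ such that $(P_{e,a})$ has an optimal trajectory, and a feasible trajectory of $(P_{e,a})$ is optimal if and only if it has a Krotov function of class $C^{1,1/(4s+4)}$.*

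Calmness cannot be weakened in (a). A $C^1$ Krotov function satisfies $I(z)\ge\varphi(z(1),1)$ for all $0$-arcs, and $\varphi(\cdot,1)$ is locally Lipschitz, so its existence implies calmness. In (b), only the values of $F$ are assumed convex, and not its graph.

*Proof.* By Theorems 3.1 and 3.2, it suffices to verify (2) for the translated problem, with $\tilde J$ its optimal value.

(a) For an integer $K\ge1$, let $W$ be the function of Lemma 3.4 with $\chi=K\operatorname{dist}(\cdot,Q)$. We start with the usual argument for Gâteaux differentiability (compare [1]). By the theorems of Rademacher and Fubini, almost every $e$ has the following property: for all $K$ and $k$, the function

$$(s_1,\dots,s_k)\mapsto W\Big(e+\sum_{i\le k}s_ib_i\Big)$$

is differentiable at zero. Fix such an $e$ and a $K$. The directional derivative of $W$ at $e$ is linear on the span of the $b_i$. By Lemma 3.4 it extends to a functional $\Lambda(f)=-\int\langle p,f\rangle$ with $p$ Lipschitz.

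Helly's theorem, applied to primitives, shows that the unit ball of $L^1$ is totally bounded for $\|\cdot\|_*$. Given $\eta>0$, choose a finite $\eta$-net for it in the span of the $b_i$. Differentiability in these finitely many directions and Lemma 3.4 give

$$\limsup_{\tau\downarrow0}\ \sup_{\|f\|_1\le1}\Big|\frac{W(e+\tau f)-W(e)}\tau-\Lambda(f)\Big|\le C\eta ,$$

with $C$ independent of $\eta$. So $W$ is Fréchet differentiable at $e$ in $L^1$.

If $(P_{e,0})$ is calm, then $W(e)=\tilde J$ for large $K$. Every admissible $(e+f)$-arc $z$ then satisfies

$$I(z)\ge W(e+f)\ge\tilde J-\int_0^1\langle p,f\rangle\,dt-o(\|f\|_1).$$

This is (2) with $P=p(t)$.

(b) Take $\chi=K\operatorname{dist}(\cdot,Q)^2$, and write $\|\cdot\|$ for the Hilbert norm of $W^{s,2}$. The closed unit ball of $W^{s,2}$ is compact in $L^1$, and $W(e)+K\|e\|^2$ is lower semicontinuous on it. Let $e$ be a minimizer over this ball. By the Arzelà–Ascoli theorem and (T2), the infimum $W(e)$ is attained at an arc $\bar z$. Put $a=\bar z(1)-q$, where $q$ is a point of $Q$ nearest to $\bar z(1)$. Then

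$$I(\bar z)+K|a|^2+K\|e\|^2\le W(0)\le\inf(P_H).$$

Since $I(\bar z)$ is bounded below independently of $K$, we have $\|e\|+|a|<\min(\varepsilon,1)$ for large $K$. Fix such a $K$.

Any $(e+f)$-arc $z$ ending in $Q+a$ has $\chi(z(1))\le K|a|^2$. Therefore

$$I(z)-I(\bar z)\ge W(e+f)-W(e).\tag{13}$$

In particular, $\bar z$ gives an optimal trajectory of $(P_{e,a})$.

For $\|f\|$ small, the minimality of $e$ gives

$$W(e+f)-W(e)\ge\Lambda(f)-K\|f\|^2,\qquad\Lambda(f)=-2K\langle e,f\rangle_{W^{s,2}} .\tag{14}$$

Replacing $f$ by $\pm\tau f$ and letting $\tau\downarrow0$, we get $|\Lambda(f)|\le C\|f\|_*$. Extend $\Lambda$ as in Lemma 3.4.

Now let $f\in L^1$ with $\delta=\|f\|_1>0$ small. Divide $[0,1]$ into $k$ equal intervals. On each of them, replace $f$ by its integral over that interval times a fixed smooth bump, rescaled to have support in the interval and integral one. The resulting function $f_k$ has the same primitive as $f$ at the nodes, and

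$$\|f-f_k\|_*\le2\delta/k,\qquad\|f_k\|^2\le Ck^{2s+1}\delta^2 .$$

Take $\beta=1/(2s+2)$ and $k=\lceil\delta^{-\beta}\rceil$. Both right sides are then $O(\delta^{1+\beta})$. Applying (14) to $f_k$ and using Lemma 3.4, we obtain

$$W(e+f)-W(e)\ge\Lambda(f)-C\delta^{1+\beta}.$$

By (13), inequality (2) holds with a Lipschitz $P=p(t)$ and $\omega(\delta)=C\delta^{1+\beta}$. Theorem 3.2(b) applies. □

For an individual problem, (2) can be deduced from the adjoint conditions. A *multiplier* of $\tilde x$ is a nonzero pair $(\lambda,p)$, with $\lambda\ge0$ and $p$ absolutely continuous, such that

$$
\begin{gathered}
(-p',\tilde z')\in\partial H(\tilde z,p,t)-\lambda\,\partial L(\tilde z,t)\times\{0\}\quad\text{a.e.},\\
p(0)\in N_M(\tilde z(0)),\qquad-p(1)\in N_Q(\tilde z(1)).
\end{gathered}\tag{15}
$$

This is the nonconvex form of the Hamiltonian conditions in [12, Corollary 3.4]. If (H) holds and $F$ has convex values, every optimal trajectory has a multiplier, by (T3).

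**Theorem 3.6.** *Assume (H), that $F$ has convex values, and that $(P_H)$ has at most one optimal trajectory. Suppose that the multipliers of $\tilde x$ are the positive multiples of one pair $(1,p)$. Then $\tilde x$ is optimal if and only if it has a $C^1$ Krotov function with $\nabla\varphi(\tilde z(t),t)=p(t)$.*

*Proof.* Let $\tilde x$ be optimal, and suppose that (2) fails for $P=p(t)$ and every $\omega(s)=o(s)$. Then there are $\varepsilon>0$, bounded functions $e_k$ with $\delta_k=\|e_k\|_1\to0$, and admissible $e_k$-arcs on which $I+\int\langle p,e_k\rangle+\varepsilon\delta_k<\tilde J$. Minimize $y_1(1)+\varepsilon y_2(1)$ subject to

$$
\begin{gathered}
z'\in G(z,t)+e,\quad y_1'=L(z,t)+\langle p(t),e\rangle,\quad y_2'=\zeta,\quad|e|\le\zeta\le\|e_k\|_\infty,\\
z(0)\in M,\quad z(1)\in Q,\quad y_1(0)=y_2(0)=0,\quad y_2(1)\le\delta_k .
\end{gathered}
$$

The velocity sets are compact and convex, so a minimizer exists. Denote its first component by $z_k$ and its $y_2'$ by $\zeta_k$. The minimum is less than $\tilde J$, so $\zeta_k>0$ on a set of positive measure.

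Apply (T3). The adjoint arc has the form $(q_k,-\lambda_k,-\mu_k)$, with constants $\lambda_k\ge0$ and $\mu_k\ge\varepsilon\lambda_k$. The Hamiltonian is

$$H(z,q,t)-\lambda L(z,t)+\max_{|e|\le\zeta\le\|e_k\|_\infty}\big[\langle q-\lambda p(t),e\rangle-\mu\zeta\big].$$

By the sum rule, for a.e. $t$ the maximum is attained at a pair with $\zeta=\zeta_k(t)$, and

$$\operatorname{dist}\big((-q_k',z_k'),\ \partial H(z_k,q_k,t)-\lambda_k\partial L(z_k,t)\times\{0\}\big)\le\zeta_k(t).$$

Where $\zeta_k(t)>0$, maximality forces $|q_k(t)-\lambda_kp(t)|\ge\mu_k$. Thus

$$\|q_k-\lambda_kp\|_\infty\ge\mu_k\ge\varepsilon\lambda_k .$$

In particular $(\lambda_k,q_k)\ne0$, and we normalize so that $\lambda_k+\|q_k\|_\infty=1$.

Since $\|\zeta_k\|_1\to0$, the derivatives of $z_k$ and $q_k$ are uniformly bounded up to errors tending to zero in $L^1$. A subsequence of $(z_k,q_k,\lambda_k)$ therefore converges uniformly to some $(z,q,\lambda)$. By (T2), $z$ is an admissible $0$-arc. Its cost is at most $\tilde J$, so $z=\tilde z$. By (T2) and the closed graph property of the limiting normal cone, $(\lambda,q)$ is a multiplier of $\tilde x$. Hence $\lambda>0$ and $q=\lambda p$, which contradicts $\|q-\lambda p\|_\infty\ge\varepsilon\lambda$.

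So (2) holds, and Theorems 3.1 and 3.2 finish the proof. □

## 4. Applications to linear inclusions and the calculus of variations

The applications in [12, Section 4] require a semidefinite quadratic cost or a global subgradient inequality for $L$. Neither is needed below, where the control set is compact and the minimizer is unique.

**Corollary 4.1.** *Let $F(z,t)=\sum_{j=0}^{m-1}A_jz_j+BU$, with constant matrices $A_j,B$ and $U$ compact and convex. Let $L$ and $\nabla L$ be continuous, let $M$ be a point, and suppose that there is at most one optimal trajectory. Assume one of the following:*

1. *$Q=\mathbb R^N$;*
2. *$Q$ is a point, and $\tilde x^{(m)}(t)\in\operatorname{int}F(\tilde z(t),t)$ on a set of positive measure.*

*Then $\tilde x$ is optimal if and only if it has a $C^1$ Krotov function.*

*Proof.* Let $\tilde x$ be optimal, so that it has a multiplier. The inclusion in (15) consists of the maximum condition and the equations

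$$-p_j'=p_{j-1}+A_j^{\top}p_{m-1}-\lambda\nabla_{z_j}L(\tilde z,t),\qquad j=0,\dots,m-1,\quad p_{-1}=0 .\tag{16}$$

In the first case $p(1)=0$. In the second, the maximum condition gives $p_{m-1}=0$ a.e. on the given set.

With either side condition, the homogeneous system ($\lambda=0$) has only the zero solution. This is clear in the first case. In the second, $p_{m-1}$ is analytic and so vanishes identically; then (16) gives $p_{m-2}=\dots=p_0=0$. Thus every multiplier has $\lambda>0$, and two multipliers with $\lambda=1$ coincide. Apply Theorem 3.6. □

If all $A_j=0$ and $\tilde x^{(m)}$ is interior a.e., then $p_{m-1}=0$, and elimination in (16) gives the Euler–Poisson equation. In the second case of the corollary, an extremal of this kind is therefore optimal exactly when its momenta $p_j$ extend to the gradient of a $C^1$ solution of (i), (ii).

**Example 4.2** (affine functions do not suffice). Take $n=1$, $F=[-1,1]$, $M=\{0\}$, $Q=\mathbb R^m$ and $L=-x^2$. If $\varphi$ is affine in $z$, so is the left side of (i), and it cannot be bounded above by $-z_0^2$. Hence (1) fails for every trajectory of every translate. Yet Theorem 3.5(a) characterizes the optimal trajectories of almost every translate.

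**Example 4.3** (the converse is not universal). Take $m=2$, $n=1$, $F=[-1,1]$, $M=[-1,1]^2$, $Q=\mathbb R^2$ and

$$L=|x'|+(2-3t)|x| .$$

Since $\int_0^1(2-3t)\,dt=\frac12$ and $\int_0^1|2-3t|\,dt=\frac56$, we have $J[x]\ge\frac12|x(0)|+\frac16\int_0^1|x'|\,dt$. So $\tilde x=0$ is the unique optimal trajectory of this calm problem.

Suppose that $\varphi$ is a $C^1$ Krotov function. Using the velocity $g=0$ at $z=(s,0)$ in (i), we get $\varphi_t(s,0,t)\le(2-3t)|s|$. With (ii), this forces $\varphi(0,0,t)=0$. The function

$$s\mapsto\varphi(s,0,1)-\varphi(s,0,\tfrac23)$$

vanishes at $0$ and is at most $-|s|/6$. It is not differentiable at $0$, a contradiction.

The argument is unchanged if the endpoint sets are shifted slightly and a uniformly small continuous forcing term is added to $F$. The optimal value remains zero under all these changes. Thus smooth dependence of the value on the endpoint data does not imply the existence of a $C^1$ Krotov function. Also, the lower order components of $e$ cannot be omitted from Theorem 3.5.

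**Example 4.4** (no Hölder estimate in Theorem 3.6). Take any $m$, $n=2$, $F=\{0\}\times[-1,1]$, $M=\{0\}$, $Q=\mathbb R^N$, and the $C^\infty$ integrand

$$L=\exp(-x_2^{-2})-x_1x_2 .$$

The unique optimal trajectory is $\tilde x=0$, and it has a $C^1$ Krotov function by Corollary 4.1.

Let $\varphi$ be any such function. Let $\Phi(s)$ be the value of $\varphi(\cdot,0)$ at the point with $x_1=s$ and all other coordinates zero. Then $\Phi(0)\le0$. For $0<\tau\le1$, integrate (i) along $x_1=s$, $x_2=\tau\,\operatorname{sgn}(s)\,t^m/m!$, and use $\varphi(\cdot,1)\ge0$. This gives

$$\Phi(s)\ge\frac{|s|\tau}{(m+1)!}-\exp(-\tau^{-2}).$$

For small $s>0$ choose $\tau=(2\log(1/s))^{-1/2}$. Then

$$\Phi(s)+\Phi(-s)-2\Phi(0)\ge\frac{2s}{(m+1)!\sqrt{2\log(1/s)}}-2s^2 .$$

The right side is not $O(s^{1+\alpha})$ for any $\alpha>0$. So this minimizer has a $C^1$ Krotov function, but none of class $C^{1,\alpha}$.

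## References

[1] N. Aronszajn, Differentiability of Lipschitzian mappings between Banach spaces, Studia Math. 57 (1976) 147–190.

[2] P. Bernard, Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds, Ann. Sci. École Norm. Sup. 40 (2007) 445–452.

[3] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.

[4] F.H. Clarke, Perturbed optimal control problems, IEEE Trans. Automat. Control 31 (1986) 535–542.

[5] F.H. Clarke, C. Nour, Nonconvex duality in optimal control, SIAM J. Control Optim. 43 (2005) 2036–2048.

[6] F.H. Clarke, R.B. Vinter, Local optimality conditions and Lipschitzian solutions to the Hamilton–Jacobi equation, SIAM J. Control Optim. 21 (1983) 856–870.

[7] A.V. Dmitruk, To the necessity of the Krotov type sufficient conditions of optimality, Autom. Remote Control 58 (1997) 1555–1566.

[8] A. Fathi, P. Pageault, Aubry–Mather theory for homeomorphisms, Ergodic Theory Dynam. Systems 35 (2015) 1187–1207.

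[9] A. Fathi, A. Siconolfi, Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation, Invent. Math. 155 (2004) 363–388.

[10] D. Henrion, E. Pauwels, Linear conic optimization for nonlinear optimal control, arXiv:1407.1650.

[11] V.F. Krotov, Global Methods in Optimal Control Theory, Marcel Dekker, 1996.

[12] E.N. Mahmudov, Optimization of Lagrange problem with higher order differential inclusions and endpoint constraints, Filomat 32 (2018) 2367–2382.

[13] E.N. Mahmudov, Optimal control of higher order differential inclusions with functional constraints, ESAIM Control Optim. Calc. Var. 26 (2020), article 37.

[14] E.N. Mahmudov, Optimal control of differential inclusions with endpoint constraints and duality, Appl. Anal. 102 (2023) 4717–4732.

[15] R.T. Rockafellar, Existence and duality theorems for convex problems of Bolza, Trans. Amer. Math. Soc. 159 (1971) 1–40.

[16] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

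[17] R.B. Vinter, Weakest conditions for existence of Lipschitz continuous Krotov functions in optimal control theory, SIAM J. Control Optim. 21 (1983) 215–234.

[18] R.B. Vinter, Convex duality and nonlinear optimal control, SIAM J. Control Optim. 31 (1993) 518–538.

[19] R.B. Vinter, Optimal Control, Birkhäuser, 2000.

[20] V. Zeidan, Sufficient conditions for the generalized problem of Bolza, Trans. Amer. Math. Soc. 275 (1983) 561–586.
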